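# A SHORT CONVERGENCE PROOF FOR THE PROJECTION METHOD FOR MULTIVALUED QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract-** We give a short proof of Salahuddin's existence and convergence theorem for general mixed multivalued nonlinear quasi-variational inequalities with strongly monotone Lipschitz data and a translated constraint set. The printed statement is false, and we prove it with four corrections, each justified by a counterexample. The multivalued mappings must have closed values, the algorithm needs a selection rule, the solution is sought in the whole space, and the parameter needs a sign condition. The proof uses only the inequality that characterizes a projection and invokes no fixed point theorem. It also weakens the original contraction condition $2k+\theta<1$ to $k^2+\theta^2<1$, which is best possible in terms of the two Lipschitz bounds $k$ and $\theta$.

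**Key words -** Quasi-variational inequality, Multivalued mapping, Moving set, Strongly monotone mapping, Projection method.

## 1. INTRODUCTION

Projection methods for quasi-variational inequalities are usually analysed by passing to a fixed point problem, see [4, 5, 6]. For multivalued data they are combined with Nadler's choice of nearby selections [3], see [1]. The proof of the main result of Salahuddin [7, Theorem 2.1] uses three lemmas on projections, two reformulations, a Lipschitz lemma, a fixed point of a multivalued mapping, and a further estimate for the iterates.

Here a single inequality, (1.6) below, does this work. Written at two points, it shows that the steps of the algorithm shrink geometrically. Its limit along the iterates is the problem to be solved.

Let $H\neq\{0\}$ be a real Hilbert space and let $K\subset H$ be nonempty, closed and convex. We are given $A,f,g,m:H\to H$, $M,T:H\to2^H$, $N:H\times H\to H$, $b:H\times H\to\mathbb R$ and $\rho>0$. Put $K(u)=m(u)+K$. The problem is to find $u\in H$, $x\in M(u)$, $y\in T(u)$ such that $g(u)\in K(u)$ and

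$$\langle A(g(u))-A(f(u))+\rho N(x,y),\,v-g(u)\rangle+\rho b(u,v)-\rho b(u,g(u))\ge0\quad\text{for all }v\in K(u).\tag{1.1}$$

We assume the following throughout.

1. $A,f,g,m$ are Lipschitz with constants $\alpha,\gamma,\beta,p$, and $\langle g(u)-g(u'),u-u'\rangle\ge\delta\|u-u'\|^2$.
2. $M,T$ have nonempty closed values and are Lipschitz for the Hausdorff distance, with constants $\varepsilon,\chi$.
3. $N$ is $\eta$-Lipschitz in its first argument and $\sigma$-Lipschitz in its second. For $x\in M(u)$, $x'\in M(u')$ and $y\in H$, we have $\langle N(x,y)-N(x',y),u-u'\rangle\ge\xi\|u-u'\|^2$.
4. $b$ is linear in its first argument, $|b(u,v)|\le\upsilon\|u\|\|v\|$, and $b(u,v)-b(u,v')\le b(u,v-v')$.

The constants $\alpha,\gamma,p,\sigma,\upsilon$ may be zero, and the others are positive. The convexity of $b(u,\cdot)$ assumed in [7] is not needed. For $t\ge1$ put

$$k=\sqrt{1-2\delta+\beta^2}+p,\qquad \theta_t=\sqrt{1-2\rho\xi+t^2\rho^2\eta^2\varepsilon^2}+\rho(\upsilon+t\sigma\chi)+\alpha(\beta+\gamma),$$

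and write $\theta$ for the value of $\theta_t$ at $t=1$. With the abbreviations

$$q=k+\tfrac12\alpha(\beta+\gamma),\quad c=1-2q,\quad s=\upsilon+\sigma\chi,\quad D=\eta^2\varepsilon^2-s^2,\quad E=\xi-cs,$$

the numerical hypotheses of [7, Theorem 2.1] are

$$c>0,\qquad E>\sqrt{(1-c^2)D},\qquad \Big|\rho-\frac ED\Big|<\frac{\sqrt{E^2-(1-c^2)D}}{D}.\tag{1.2}$$

That theorem asserts that (1.1) has a solution and that the projection algorithm converges to it. **Read literally, it is false.** We make four corrections. Each is used tacitly in [7], and Examples 2.1 and 2.2 show that none can be omitted.

(i) The values of $M$ and $T$ are closed, as in assumption 2.

(ii) The selections in the algorithm are not arbitrary. The proof in [7] bounds the distance between two selections by the Hausdorff distance between their sets. We require only a weaker bound, which can always be met.

(iii) The point $u$ is sought in $H$, as in the proof in [7], rather than in $K$.

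(iv) Conditions (1.2) are supplemented by

$$\rho s\le c.\tag{1.3}$$

The proof in [7] rests on the inequality $2k+\theta<1$, which implies (1.3). Thus (iv) excludes no case to which that proof applies.

We quote only the Riesz representation theorem and the following characterization of the nearest point.

**Lemma 1.1 [2]-** Every $e\in H$ has a unique nearest point $\mathrm{Proj}_K(e)$ in $K$. It is the only $z\in K$ such that $\langle z-e,h-z\rangle\ge0$ for all $h\in K$.

Replacing $u$ by $-u$ reverses the last inequality in assumption 4, so it is an equality. Hence $b(u,\cdot)$ is additive and continuous, and therefore linear. It follows that $b(u,v)=\langle Bu,v\rangle$ for a linear operator $B$ with $\|B\|\le\upsilon$.

**Definition 1.1-** A *triple* is a point $w=(u,x,y)$ with $x\in M(u)$ and $y\in T(u)$. For $t\ge1$, two triples $w,w'$ are *$t$-close* if

$$\|x-x'\|\le t\varepsilon\|u-u'\|,\qquad\|y-y'\|\le t\chi\|u-u'\|.$$

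Given $t>1$, a triple $w$ and a point $u'$, some triple $(u',x',y')$ is $t$-close to $w$. If $u'=u$, take $w$ itself. Otherwise $\mathrm{dist}(x,M(u'))\le\varepsilon\|u-u'\|<t\varepsilon\|u-u'\|$, and likewise for $y$.

To each triple we attach the vectors

$$a=u-g(u)+m(u),\qquad\phi=u-\rho N(x,y)-\rho Bu+A(f(u))-A(g(u)),\tag{1.4}$$

$$z=\mathrm{Proj}_K(\phi-a),\qquad u^+=a+z.$$

On writing $v=m(u)+h$, problem (1.1) becomes

$$u-a\in K,\qquad\langle u-\phi,\,h-(u-a)\rangle\ge0\quad\text{for all }h\in K.\tag{1.5}$$

By Lemma 1.1, $u^+$ is the only point satisfying

$$u^+-a\in K,\qquad\langle u^+-\phi,\,h-(u^+-a)\rangle\ge0\quad\text{for all }h\in K.\tag{1.6}$$

**Lemma 1.2-** Let $w,w'$ be $t$-close triples, and let $\Delta$ denote the value of a quantity at $w$ minus its value at $w'$. Then

$$\|\Delta u^+\|^2\le(k^2+\theta_t^2)\,\|\Delta u\|^2.$$

**Proof-** In (1.6) for each triple, take for $h$ the vector $z$ of the other triple. Adding gives $\langle\Delta u^+-\Delta\phi,\Delta z\rangle\le0$. Since $\Delta u^+=\Delta a+\Delta z$,

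$$\begin{aligned}\|\Delta u^+\|^2&=\|\Delta a\|^2+\|\Delta\phi\|^2-\|\Delta\phi-\Delta z\|^2+2\langle\Delta u^+-\Delta\phi,\Delta z\rangle\\&\le\|\Delta a\|^2+\|\Delta\phi\|^2.\end{aligned}\tag{1.7}$$

Put $e=N(x,y)-N(x',y)$, so that $\|e\|\le t\eta\varepsilon\|\Delta u\|$. Expanding the squares and using strong monotonicity gives

$$\|\Delta u-\Delta g\|^2\le(1-2\delta+\beta^2)\|\Delta u\|^2,\qquad\|\Delta u-\rho e\|^2\le(1-2\rho\xi+t^2\rho^2\eta^2\varepsilon^2)\|\Delta u\|^2.$$

By (1.4),

$$\Delta a=(\Delta u-\Delta g)+\Delta m,$$

$$\Delta\phi=(\Delta u-\rho e)-\rho B\Delta u-\rho[N(x',y)-N(x',y')]+\Delta(A\circ f)-\Delta(A\circ g).$$

Bounding term by term, we get $\|\Delta a\|\le k\|\Delta u\|$ and $\|\Delta\phi\|\le\theta_t\|\Delta u\|$. ∎

## 2. MAIN RESULT

We now state the algorithm of [7] and obtain existence and convergence together.

**Algorithm 2.1-** Start from any $u_0\in H$. Given $u_n$, choose a triple $w_n=(u_n,x_n,y_n)$, form $a_n,\phi_n$ by (1.4), and put

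$$u_{n+1}=u_n^+=u_n-g(u_n)+m(u_n)+\mathrm{Proj}_K\,[\,g(u_n)-u_n+\phi_n-m(u_n)\,].$$

**Theorem 2.1-** Let assumptions 1–4 hold. Suppose that (1.2) and (1.3) hold or, more generally, that

$$k^2+\theta^2<1.\tag{2.1}$$

Then problem (1.1) has a solution. Moreover, let $t_n\ge1$ with $t_n\to1$, and let $w_n$ be generated by Algorithm 2.1.

(a) If each $w_{n+1}$ is $t_n$-close to $w_n$, then $w_n$ converges strongly to a solution $(u^*,x^*,y^*)$.

(b) If $w^*$ is any solution and each $w_n$ is $t_n$-close to $w^*$, then $w_n$ converges strongly to $w^*$.

When all $t_n>1$, either rule can be followed from every $u_0$. If $M$ and $T$ are single-valued, both rules hold automatically and the solution is unique.

**Proof-** First we check that (1.2) and (1.3) imply (2.1). The last inequality in (1.2) forces $D>0$, and is then equivalent to $D\rho^2-2E\rho+1-c^2<0$, that is, to

$$1-2\rho\xi+\rho^2\eta^2\varepsilon^2<(c-\rho s)^2.\tag{2.2}$$

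By (1.3), taking square roots gives $\theta<c+\alpha(\beta+\gamma)=1-2k$, and (2.1) follows.

Now assume (2.1). There is $\lambda\in(0,1)$ such that $k^2+\theta_{t_n}^2\le\lambda^2$ for all large $n$.

(a) By Lemma 1.2, $\|u_{n+2}-u_{n+1}\|\le\lambda\|u_{n+1}-u_n\|$ for large $n$. Hence $\sum\|u_{n+1}-u_n\|<\infty$. By closeness the same holds for $x_n$ and $y_n$, so $w_n$ has a strong limit $(u^*,x^*,y^*)$. Since

$$\mathrm{dist}(x_n,M(u^*))\le\varepsilon\|u_n-u^*\|\to0$$

and $M(u^*)$ is closed, $x^*\in M(u^*)$. Likewise $y^*\in T(u^*)$. The vectors $a,\phi$ depend continuously on the triple, $K$ is closed, and $u_n^+=u_{n+1}\to u^*$. Letting $n\to\infty$ in (1.6) therefore gives (1.5) for $(u^*,x^*,y^*)$.

Rule (a) can be followed with $t_n=1+1/(n+1)$, by the observation after Definition 1.1. Hence a solution exists.

(b) Comparing (1.5) with (1.6) shows that $(u^*)^+=u^*$. By Lemma 1.2, $\|u_{n+1}-u^*\|\le\lambda\|u_n-u^*\|$ for large $n$. Thus $u_n\to u^*$, and closeness gives $x_n\to x^*$ and $y_n\to y^*$.

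If $M$ and $T$ are single-valued, any two triples are $1$-close. By (b), one sequence then converges to every solution, so there is only one solution. ∎

The remaining material is not needed for the proof. The two examples justify corrections (i)–(iv). In both, we take

$$g=I,\quad f=0,\quad b=0,\quad M(u)=\{u\},\quad N(x,y)=x-y,\quad\delta=\beta=\gamma=\xi=\eta=\varepsilon=\sigma=1.$$

Then $c=1-2p-2\alpha$, $s=\upsilon+\chi$ and $E^2-(1-c^2)D=(c-s)^2$. In view of (2.2), conditions (1.2) hold at $\rho=1$ whenever $c$ and $s$ are distinct numbers in $(0,1)$.

**Example 2.1-** Let $H=\mathbb R^2$ with orthonormal basis $e_1,e_2$, and let

$$K=\mathbb Re_2,\quad A=0,\quad m(u)=p\|u\|e_1,\quad T(u)=\{(\chi\|u\|+1)e_2\}.$$

For every $\rho>0$, problem (1.1) is the equation

$$u=p\|u\|e_1+(\chi\|u\|+1)e_2.$$

It implies $\|u\|^2>(p^2+\chi^2)\|u\|^2$, so there is no solution if $p^2+\chi^2\ge1$.

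Take $p=0.28$, $\chi=0.96$, $\alpha=\upsilon=0.01$ and $\rho=1$. Then $c=0.42$ and $s=0.97$, so (1.2) holds, while $p^2+\chi^2=1$. Thus (1.2) alone does not give existence, even for single-valued data. This justifies (iv).

With $\alpha=\upsilon=0$ and $\rho=1$ we have $k=p$ and $\theta=\chi$. So every pair $k\ge0$, $\theta>0$ violating (2.1) occurs for a problem with no solution.

**Example 2.2-** Let $H=\mathbb R$, $\alpha=\upsilon=\chi=p=0.1$ and $\rho=1$. Then $c=0.6$ and $s=0.2$, so (1.2) and (1.3) hold. For $K=\mathbb R$ and $A=m=0$, the problem is $u\in T(u)$ and the algorithm is $u_{n+1}=y_n$.

(i) If $T(u)=[0,1]\setminus\{u\}$, all Hausdorff distances between values of $T$ vanish, but there is no solution.

(ii) If $T(u)=[0,1]$ and $y_n$ alternates between $0$ and $1$, the iterates do not converge.

(iii) If instead $K=\{0\}$, $m\equiv1$ and $T\equiv\{0\}$, the constraint forces $u=1\notin K$.

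The problem itself depends on $\rho$, so the restriction on $\rho$ must apply to existence as well as to convergence. For $K=\mathbb R$, $m=0$, $A=-0.1I$ and $T\equiv\{1\}$, problem (1.1) reads $\rho(u-1)=0.1u$. This has no solution at $\rho=0.1$.

**Remark 2.1-** The selection rule in (a) and the Cauchy sequence argument follow Nadler [3], whose method is applied to related inequalities in [1]. The bounds for $\Delta a$ and $\Delta\phi$ are standard, and at $t=1$ their constants are those of [7]. Inequality (1.7) is a rearrangement of the firm nonexpansiveness of the projection. Its case $\Delta\phi=0$ is the moving set lemma of Nesterov and Scrimali [4]. We have not found the joint form (1.7) used for this problem.

**Remark 2.2-** Consider the classical case $g=I$, $A=0$, $b=0$, $M(u)=\{u\}$, with $N$ independent of $y$. At $\rho=\xi/\eta^2$, condition (2.1) reads $p<\xi/\eta$. This is the existence condition of [4]. Wachsmuth [8] showed that it is sharp, and gave a short proof of unique solvability by inverting $I-m$ and quoting the existence theorem for variational inequalities. Theorem 2.1 needs neither step, and shows that the plain projection method converges throughout this range. The usual estimate by the triangle inequality [6, 9] requires $p<1-\sqrt{1-\xi^2/\eta^2}$.
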